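# A short proof of the oracle bounds for penalized γ-divergence regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalized γ-divergence regression is designed for sparse generalized linear models with unreliable responses. Ren et al. (2021) stated finite-sample bounds for its estimation error and its oracle property. We give a short proof, assuming bounded covariates, bounded derivatives of the loss, a positive definite expected Hessian on the true support and a conditionally centered score. The main tools are Hoeffding's inequality and one Taylor inequality applied to suitable test vectors. Under the original signal-strength condition, the selection bound is obtained without an irrepresentability constant. The estimation bound is proved for radii above an explicit multiple of $\sqrt{s/n}$, where $s$ is the sparsity, and is shown to be false without a lower limit on the radius. The results concern a local oracle estimator. They also hold for the global one when the model is correctly specified and the weight function is bounded.

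**Keywords** γ-divergence · Oracle property · Concave penalty · High-dimensional data

## 1 Introduction

A few wrong labels or counts can badly distort a likelihood fit. The γ-divergence limits their influence by giving little weight to responses that are improbable under the model (Fujisawa and Eguchi 2008). It has been used for sparse linear regression (Kawashima and Fujisawa 2017) and for mislabeled binary data (Hung et al. 2018). Ren et al. (2021) combined it with the SCAD and MCP penalties (Fan and Li 2001; Zhang 2010) in generalized linear models. Their Theorem 1 bounds the error of the oracle estimator and the probability that this estimator fails to be a local minimizer of the penalized loss.

Earlier arguments for such results fall into two groups. The first expands the score equation and inverts the Hessian on the true support. Examples are Fan and Lv (2011) and Fan et al. (2014), whose losses are convex and whose bounds for generalized linear models involve row sums of inverse Hessians. The second uses restricted strong convexity and a primal-dual witness (Loh and Wainwright 2017; Loh 2017). It allows nonconvex losses and avoids incoherence conditions, but needs a separate verification of the curvature condition. The proof of Ren et al. (2021), the only one of their theorem known to us, belongs to the first group. Much of it is spent comparing a product of random matrices, one of them inverted, with its population version.

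This paper makes two contributions. First, we replace that comparison by one scalar inequality, (11) below. Three choices of a test vector in it control the fitted values, the active coefficients and the inactive scores. The irrepresentability constant then drops out, as does the relation between the error radius and the tuning parameter. Second, we make the scope of the theorem precise. We state the boundedness and centering assumptions on which the original proof relies, and show that its estimation bound needs a lower limit on the radius. The original statement refers to a global minimizer, although its proof treats a local one. We prove the local version, and we prove the global version for correctly specified models with bounded weights.

The ingredients have precedents. Control of the largest error in the fitted values goes back to Portnoy (1985); see also Mammen (1989). Projecting an inactive covariate off the active ones is the device of Neyman (1959), also used for the debiased Lasso (van de Geer et al. 2014). The remainder in (11) is split as in van de Geer (2014, Section 5.2). The last step of Appendix A is the usual sufficiency argument (Fan and Lv 2011, Theorem 1). Appendix B combines a variance bound with a counting bound in the manner of Massart and Nédélec (2006).

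## 2 Methodology

### 2.1 The penalized γ-divergence loss

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent, with $x_i\in\mathbf R^p$. The working model is
$$f_\theta(y)=\nu(y)\exp[\{y\theta-b(\theta)\}/\phi],\qquad \theta\in\mathbf R,$$
with known $\phi$. Fix $\gamma>0$ with $\int f_\theta^{1+\gamma}<\infty$ for all $\theta$, and put $\alpha=\gamma/(1+\gamma)$. The weight function is
$$\omega(y,\theta)=q_\theta(y)^\alpha,\qquad q_\theta=f_\theta^{1+\gamma}\Big/\int f_\theta^{1+\gamma}. \tag{1}$$
The loss and the penalized loss are
$$\ell(\beta)=-\frac1n\sum_{i=1}^n\omega(y_i,x_i^T\beta),\qquad Q(\beta)=\ell(\beta)+\sum_{j=1}^p p_\lambda(|\beta_j|). \tag{2}$$
Let $I_i(\beta)$, $H_i(\beta)$ and $J_i(\beta)$ be the first three derivatives of $-\omega(y_i,\theta)$ in $\theta$, evaluated at $x_i^T\beta$. We never need their explicit forms.

### 2.2 Statistical properties

Let the true coefficient $\beta^*=(\beta_1^*,0)$ have support $S=\{1,\dots,s\}$, with $s\ge1$. Split the $n\times p$ design accordingly as $X=(X_1,X_2)$. With $H=\operatorname{diag}\{H_i(\beta^*)\}$, let $\rho_0$ be the largest eigenvalue of $E(X_1^TX_1)/n$ and $\rho_1$ the smallest eigenvalue of $E(X_1^THX_1)/n$. We use the following conditions.

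*Condition 1.* $p_\lambda$ has a continuous derivative on $[0,\infty)$, and $p_\lambda'(0+)=a_0\lambda$ for a constant $a_0>0$.

*Condition 2.* $p_\lambda$ is constant on $[a\lambda,\infty)$ for a constant $a>0$.

*Condition 3.* $|x_{ij}|\le\kappa$ almost surely for all $i,j$.

*Condition 4.* $\rho_1>0$ and $E\{I_i(\beta^*)\mid x_i\}=0$. Almost surely, $|I_i(\beta^*)|$, $|H_i(\beta^*)|$ and $|J_i(\beta)|$ are at most $K$, for all $i$ and all $\beta$ supported on $S$ with $\|\beta-\beta^*\|_1\le1$.

*Condition 5 (for Part 3 only).* Given $x_i$, the response $y_i$ has density $f_{x_i^T\beta^*}$, and $\omega\le K$.

Conditions 1–3 are what we need from Conditions 1–3 of Ren et al. (2021). Their Condition 2 is printed with $p_\lambda$ where their proof uses $p'_\lambda$. Condition 4 is not in their list, but their proof uses it: the three derivative bounds are asserted there, and the centering is needed when Hoeffding's inequality is applied given the design.

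The centering holds under the working model, because $f_\theta\,\partial_\theta\omega$ is then proportional to $\partial_\theta q_\theta$, which integrates to zero. The derivative bounds hold for logistic and Gaussian regression, and for Poisson regression with bounded $x_i^T\beta^*$. The weight $\omega$ is bounded in the Gaussian model, and is at most 1 in every discrete model.

Put $\eta=\min\{1,\rho_1/(8K\kappa\rho_0)\}$. The *local oracle estimator* is $\hat\beta=(\hat\beta_1,0)$, where $\hat\beta_1$ minimizes $\ell(\beta_1,0)$ over $\|\beta_1-\beta_1^*\|_2\le\eta/\sqrt s$. The *global oracle estimator* uses instead
$$\hat\beta_1=\operatorname*{argmin}_{\beta_1\in\mathbf R^s}\ell(\beta_1,0). \tag{3}$$

**Theorem 1** *Assume Conditions 1–4 and let $\hat\beta$ be the local oracle estimator. There is $c>0$, depending only on $\kappa,K,\rho_0,\rho_1,a,a_0$, such that the following holds with $\tau=2s^2\exp(-cn/s^2)$.*

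1. *Let $\varepsilon\ge\varepsilon_0:=15K\sqrt{\rho_0}/\rho_1$. With probability at least*
$$1-\exp\Big(-\frac{s\rho_1^2\varepsilon^2}{128\rho_0K^2}\Big)-\tau,$$
*$\hat\beta_1$ is a local minimizer of $\ell(\cdot,0)$ on $\mathbf R^s$ and $\|\hat\beta_1-\beta_1^*\|_2\le\varepsilon\sqrt{s/n}$.*

2. *Let $2a\lambda<\min_{j\in S}|\beta_j^*|$. With probability at least*
$$1-\tau-2p\exp(-cn\lambda^2),$$
*$\hat\beta$ has support $S$ and is a local minimizer of $Q$.*

3. *If Condition 5 also holds, Parts 1 and 2 are true for the global oracle estimator, with $c$ depending also on $\gamma$. The events in question then include existence and uniqueness in (3).*

To recover the bounds of Ren et al. (2021), let $C=\|E(X_2^THX_1)\{E(X_1^THX_1)\}^{-1}\|_\infty$, where the norm is the largest absolute row sum, and set
$$\tau_M=\exp\Big(-\frac{s\rho_1^2\varepsilon^2}{512\rho_0M^2}\Big)+2s^2\exp\Big(-\frac{n\rho_1^2}{2s^2M^2\kappa^2}\Big)+2s^2\exp\Big(-\frac{n\rho_0^2}{2s^2\kappa^2}\Big), \tag{4}$$
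$$\tau_M'=\tau_M+2s^2\exp\Big(-\frac{n^3\rho_1^2C^2}{2s^3}\Big)+2s^2\exp\Big(-\frac{n^3\rho_1^2}{8s^3}\Big)+2p\exp\Big(-\frac{n\lambda^2}{2M^2\kappa^2(2C+1)^2}\Big). \tag{5}$$
These are their two failure probabilities, in which $M$ is an unspecified, sufficiently large constant.

**Corollary 1** *Assume Conditions 1–4 for the local oracle estimator, or Conditions 1–5 for the global one. Let $M\ge\max\{K,(1+\rho_1)/(\kappa\sqrt c)\}$. For every $\varepsilon\ge\varepsilon_0$,*
$$\Pr\{\|\hat\beta_1-\beta_1^*\|_2\le\varepsilon\sqrt{s/n}\}\ge1-\tau_M .$$
*If $2a\lambda<\min_{j\in S}|\beta_j^*|$, then for every $\varepsilon>0$, $\hat\beta$ is a local minimizer of $Q$ with probability at least $1-\tau_M'$.*

Indeed, the exponential term in Part 1 is at most the first term of (4), $\tau$ is at most the second, and $2p\exp(-cn\lambda^2)$ is at most the last term of (5). The threshold for $M$ does not involve $n,p,s,\lambda,\varepsilon$ or $C$. The original restrictions $\varepsilon<\sqrt{n/s}$ and $\varepsilon=o(\sqrt{n\lambda/s})$ are not needed. With the constants fixed, Theorem 1 gives the rate $O_p(\sqrt{s/n})$ when $s^2\log(2s)=o(n)$. Part 2 then holds with probability tending to one if also $\log(2p)=o(n\lambda^2)$.

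**Remark 1** Two steps of the original proof need more than is written there. The linear term is bounded in one fixed direction, whereas all directions are required. Also, $\min_{j\in S}|\hat\beta_j|>a\lambda$ is deduced from $\|\hat\beta_1-\beta_1^*\|_2\le r$ and $r^2\ll\lambda$, although this deduction requires $r\le a\lambda$. Appendix A handles the first point with a net and the second with a coordinatewise bound.

## 3 Examples

The following cases explain the qualifications in Corollary 1. All use the Gaussian working model with $\phi=1$. Here $\omega$ is a constant multiple of $\exp\{-\gamma(y-\theta)^2/2\}$, and we choose $K$ to bound $\omega$ and its first three derivatives everywhere. Write $y_i=x_i^T\beta^*+e_i$, with i.i.d. errors independent of the design.

### 3.1 Case 1: Small radii

Let $p=s=3$, let $x_i$ be uniform on $\{-1,1\}^3$, and let $e_i\sim N(0,1)$. The Hessian of $\ell$ has norm at most $3K$. A stationary point within $\varepsilon\sqrt{3/n}$ of $\beta^*$ therefore forces $\sqrt n\|\nabla\ell(\beta^*)\|_2\le3\sqrt3K\varepsilon$. By the central limit theorem, the limiting probability of this event is $O(\varepsilon^3)$ as $\varepsilon\to0$.

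However, $1-\tau_M$ converges to $1-\exp\{-3\rho_1^2\varepsilon^2/(512\rho_0M^2)\}$, which is of order $\varepsilon^2$. For every fixed $M$, the original estimation bound is thus false when $\varepsilon$ is small and $n$ is large. This applies to local and global minimizers alike.

### 3.2 Case 2: Global minimization under contamination

Let $p=s=1$, $x_i=1$ and $\gamma=15$. Let $e_i$ be standard normal with probability $0.6$, and equal to each of $\pm\zeta$ with probability $0.2$. For large $\zeta$, Condition 4 holds, the centering following from symmetry.

As $\zeta\to\infty$, the mean of $\exp\{-\gamma(e_i-\delta)^2/2\}$ is at most $0.15+o(1)$ uniformly in $|\delta|\le1$. At $\delta=\zeta$ it is at least $0.2$. Fix a large $\zeta$. By the uniform law of large numbers, with probability tending to one no global minimizer lies within distance 1 of $\beta^*$. Conditions 1–4 alone therefore cannot give the theorem for (3).

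### 3.3 Case 3: Dependence of $M$ on the curvature

Let $p=2$, $s=1$, $x_{i1}=x_{i2}=\sigma\in(0,1]$ and $e_i\sim N(0,1)$. Then $\kappa=C=1$ and $\rho_1$ is proportional to $\sigma^2$. Use the MCP with $\lambda=u/\sqrt n$ and $\beta_1^*=3a\lambda$. As for any smooth location M-estimator, $\sqrt n(\hat\beta_1-\beta_1^*)$ converges to $N(0,v/\sigma^2)$, with $v>0$ depending only on $\gamma$.

If $0<\hat\beta_1<a\lambda$, the oracle estimator is not stationary for $Q$. The limiting probability of this event is $\exp\{-(2+o(1))a^2\sigma^2u^2/v\}$ as $u\to\infty$. With $\varepsilon=n^{1/8}$, the bound (5) converges to $4\exp\{-u^2/(18M^2)\}$. Hence $M\ge\sqrt v/(6a\sigma)$ is necessary, and $M$ must be allowed to depend on $\rho_1$.

## 4 Discussion

The proof of Parts 1 and 2 uses only Conditions 1–4 and the fact that each summand of the loss depends on $\beta$ through $x_i^T\beta$. It therefore applies to other smooth robust losses, such as the density power divergence with known scale, whose penalized linear-model theory was studied by Ghosh and Majumdar (2020).

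Some limitations remain. As in the original theorem, the bounds are informative only when $n$ exceeds a multiple of $s^2\log(2s)$, and they concern a local minimizer of $Q$. Contamination that biases the score is excluded by Condition 4. We have not determined whether the bound $\omega\le K$ can be removed from Part 3.

## Appendix

Below, $c$ and $L$ are positive constants that depend only on the quantities listed in Theorem 1 and may change from line to line. For $u,v\in\mathbf R^n$, write $\langle u,v\rangle_n=u^Tv/n$ and $\|u\|_n^2=\langle u,u\rangle_n$.

We use the inequality of Hoeffding (1963) in the following form. If $\xi_1,\dots,\xi_n$ are independent and centered, $|\xi_i|\le m$, and $w$ is fixed, then
$$\Pr(\langle w,\xi\rangle_n\ge u)\le\exp\{-nu^2/(2m^2\|w\|_n^2)\},\qquad u>0. \tag{6}$$

Polynomial prefactors are harmless. For $m\ge1$ and $k'=\max\{1,k,\log_2L\}$,
$$\min\{1,Lm^ke^{-u}\}\le(Lm^ke^{-u})^{1/k'}\le2me^{-u/k'}.$$
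It thus suffices to obtain $Ls^ke^{-cn/s^2}$ in place of $\tau$, and $Lp^ke^{-cn\lambda^2}$ in place of $2pe^{-cn\lambda^2}$, for a fixed $k$.

### Appendix A. Proof of Theorem 1, Parts 1 and 2

Write $Z=X_1$, with rows $z_i^T$. Let $I=(I_i(\beta^*))_{i\le n}$ and $\bar H=E(H\mid X)$, and put
$$\Sigma=Z^TZ/n,\qquad A=Z^THZ/n,\qquad \bar A=Z^T\bar HZ/n .$$
Let $F(\delta)=\ell(\beta_1^*+\delta,0)$, $\mathcal B=\{\delta:\|\delta\|_2\le\eta/\sqrt s\}$ and $\hat\delta=\hat\beta_1-\beta_1^*$. In matrix inequalities, a scalar stands for that multiple of the identity.

**Step 1: Estimation.** Each entry of $\Sigma$, $A$ and $\bar A$ is an average of independent bounded variables, and $E\bar A=EA$. The operator norm of an $s\times s$ matrix is at most $s$ times its largest absolute entry. By (6), the events
$$\mathcal D=\{\Sigma\preceq2\rho_0,\ \bar A\succeq3\rho_1/4\},\qquad \mathcal D'=\{A\succeq3\rho_1/4\}$$
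both hold except with probability $6s^2e^{-cn/s^2}$. Note that $\mathcal D$ depends only on $X$.

For $\delta\in\mathcal B$ we have $\|\delta\|_1\le\eta\le1$ and $|z_i^T\delta|\le\kappa\eta$. The bound on $J_i$ gives
$$\nabla^2F(\delta)\succeq A-K\kappa\eta\,\Sigma. \tag{7}$$
On $\mathcal D\cap\mathcal D'$ the right side is at least $\rho_1/2$, so $\hat\delta$ is the unique minimizer of $F$ on $\mathcal B$. Since $0\in\mathcal B$, we have $\nabla F(\hat\delta)^T\hat\delta\le0$, and hence
$$\frac{\rho_1}2\|\hat\delta\|_2^2\le\{\nabla F(\hat\delta)-\nabla F(0)\}^T\hat\delta\le\|\nabla F(0)\|_2\|\hat\delta\|_2 .$$

The unit sphere of $\mathbf R^s$ has a $1/2$-net of at most $5^s$ points (Vershynin 2018, Corollary 4.2.13). As $\nabla F(0)=Z^TI/n$, we have $\|\nabla F(0)\|_2\le2\max_v\langle Zv,I\rangle_n$, with $v$ ranging over the net. On $\mathcal D$, $\|Zv\|_n^2\le2\rho_0$. Applying (6) given $X$ yields, for every $r>0$,
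$$\Pr(\mathcal D\cap\mathcal D'\cap\{\|\hat\delta\|_2\ge r\})\le5^s\exp\Big(-\frac{n\rho_1^2r^2}{64\rho_0K^2}\Big). \tag{8}$$

For $r=\eta/\sqrt s$ the right side is $(5e^{-cn/s^2})^s$, so the probability is at most $5e^{-cn/s^2}$. Therefore
$$\mathcal E=\mathcal D\cap\mathcal D'\cap\{\hat\delta\text{ is interior to }\mathcal B\}\quad\text{satisfies}\quad\Pr(\mathcal E^c)\le Ls^2e^{-cn/s^2}. \tag{9}$$
For $r=\varepsilon\sqrt{s/n}$ with $\varepsilon\ge\varepsilon_0$, half of the exponent in (8) absorbs $5^s$, because $15^2/128>\log5$. This proves Part 1.

**Step 2: One inequality and three test vectors.** For $w\in\mathbf R^n$, define
$$T(w)=|\langle w,I\rangle_n|+\max_{k\le s}|\langle w,(H-\bar H)Ze_k\rangle_n|,$$
where $e_k$ is the $k$th coordinate vector. If $w$ depends only on $X$, then (6) gives
$$\Pr\{T(w)\ge u\mid X\}\le4s\exp(-cnu^2/\|w\|_n^2). \tag{10}$$

Work on $\mathcal E$. Put $t=Z\hat\delta$ and $\hat I=(I_i(\hat\beta))_{i\le n}$, so that $Z^T\hat I=0$. Taylor's formula gives $\hat I=I+Ht+R$ with $|R_i|\le Kt_i^2/2$. Since $\|\hat\delta\|_1\le1$, every $w$ satisfies
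$$|\langle w,\hat I-\bar Ht\rangle_n|\le T(w)+\frac K2\|w\|_n\|t\|_n\|t\|_\infty. \tag{11}$$

Let $\Gamma=Z\bar A^{-1}$, which depends only on $X$. Then $\Gamma^T\hat I=0$ and $\Gamma^T\bar Ht/n=\hat\delta$. For $w=\Gamma v$, the left side of (11) is therefore exactly $|v^T\hat\delta|$. Moreover,
$$\|\Gamma v\|_n\le\frac{4\sqrt{2\rho_0}}{3\rho_1}\|v\|_2,\qquad\|t\|_n\le\frac{\sqrt{2\rho_0}\,\eta}{\sqrt s}.$$

*(i) Fitted values.* Take $w=\Gamma z_i$. The left side of (11) is $|t_i|$. As $\|z_i\|_2\le\kappa\sqrt s$, we have $\|w\|_n\le L\sqrt s$, and the last term of (11) is at most
$$\frac{4K\kappa\rho_0\eta}{3\rho_1}\|t\|_\infty\le\frac16\|t\|_\infty .$$
Maximizing over $i$ gives $\|t\|_\infty\le2\max_iT(\Gamma z_i)$.

*(ii) Active coefficients.* For $j\in S$, take $w_j=\Gamma e_j$. The left side of (11) is $|\hat\delta_j|$, and $\|w_j\|_n\le L$.

*(iii) Inactive scores.* For $j\notin S$, let $x^{(j)}$ be the $j$th column of $X$, and take
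$$w_j=x^{(j)}-\Gamma Z^T\bar Hx^{(j)}/n .$$
Then $Z^T\bar Hw_j=0$, so $\langle w_j,\bar Ht\rangle_n=0$. The left side of (11) is thus $|\langle x^{(j)},\hat I\rangle_n|=|\nabla_j\ell(\hat\beta)|$. Since $\|Z^T\bar Hx^{(j)}/n\|_2\le\sqrt{2\rho_0}K\kappa$, again $\|w_j\|_n\le L$.

In (ii) and (iii), use $\|t\|_n\le\|t\|_\infty$ and insert (i). This gives
$$\max\Big\{\|\hat\delta\|_\infty,\ \max_{j\notin S}|\nabla_j\ell(\hat\beta)|\Big\}\le\max_{j\le p}T(w_j)+L\max_{i\le n}T(\Gamma z_i)^2. \tag{12}$$
By (10), given any design in $\mathcal D$, the right side is less than $\min\{a,a_0\}\lambda$ except with probability
$$4ps\,e^{-cn\lambda^2}+4ns\,e^{-cn\lambda/s}.$$

The first term has the required form because $s\le p$. For the second, we may assume $n\lambda^2\ge1$, since otherwise Part 2 is trivial once $c\le\log2$. The number $u=n\lambda/s$ is the geometric mean of $n\lambda^2$ and $n/s^2$, and $n\le s^2u^2$. Hence
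$$4ns\,e^{-cu}\le Ls^3e^{-cu/2}\le Lp^3e^{-cn\lambda^2/2}+Ls^3e^{-cn/(2s^2)}.$$

**Step 3: Local minimality.** By (9), (12) and the assumption on $\beta^*$, with the probability claimed in Part 2 the event $\mathcal E$ holds and
$$|\hat\beta_j|>a\lambda\quad(j\in S),\qquad|\nabla_j\ell(\hat\beta)|<p_\lambda'(0+)\quad(j\notin S).$$
Let $\beta=(\beta_1,\beta_2)$ be close to $\hat\beta$. By the second inequality and continuity,
$$\frac{d}{du}Q(\beta_1,u\beta_2)=\sum_{j\notin S}\big\{\beta_j\nabla_j\ell(\beta_1,u\beta_2)+|\beta_j|\,p_\lambda'(u|\beta_j|)\big\}\ge0,\qquad0<u\le1.$$
So $Q(\beta)\ge Q(\beta_1,0)$. By the first inequality and Condition 2, the penalty in $Q(\beta_1,0)$ is constant near $\hat\beta_1$, and $\hat\beta_1$ is a local minimizer of $\ell(\cdot,0)$. Thus $Q(\beta_1,0)\ge Q(\hat\beta)$, which proves Part 2. □

### Appendix B. Proof of Theorem 1, Part 3

This step has no counterpart in Ren et al. (2021) and is not used above. By (9), it suffices to show that $F(\delta)>F(0)$ for all $\delta\notin\mathcal B$, except with probability $Ls^4e^{-cn/s^2}$. The two oracle estimators then coincide on $\mathcal E$. Fix a design in $\mathcal D$, and take all expectations given $X$. Write $\theta_i^*=x_i^T\beta^*$ and
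$$\omega_i(\theta)=\omega(y_i,\theta),\qquad d_i(\theta)=E\{\omega_i(\theta_i^*)-\omega_i(\theta)\}.$$

**Step 1: Mean and variance.** By (1),
$$q_\theta(y)=\nu(y)^{1+\gamma}\exp\{(1+\gamma)y\theta/\phi-\Lambda(\theta)\}$$
for a smooth convex function $\Lambda$. Also $f_{\theta_i^*}=Nq_{\theta_i^*}^{1-\alpha}$ for a constant $N>0$. Fix $i$ and $\theta$, and define on $[0,1]$
$$G(u)=N\Big(1-\int q_\theta^uq_{\theta_i^*}^{1-u}\Big)=N\Big[1-e^{\Lambda(u\theta+(1-u)\theta_i^*)-u\Lambda(\theta)-(1-u)\Lambda(\theta_i^*)}\Big].$$
Direct integration gives
$$d_i(\theta)=G(\alpha),\qquad E\Big\{\sqrt{\omega_i(\theta)}-\sqrt{\omega_i(\theta_i^*)}\Big\}^2=2G(\alpha/2)-G(\alpha).$$
The function $G$ is concave and vanishes at 0 and 1. Hence $G(\alpha)\ge(1-\alpha)G(\alpha/2)\ge0$. Since $\omega\le K$, it follows that
$$E\{\omega_i(\theta)-\omega_i(\theta_i^*)\}^2\le8K(1+\gamma)\,d_i(\theta). \tag{13}$$

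The exponent in $G(\alpha)$ has $\theta$-derivative $\alpha\{\Lambda'(\alpha\theta+(1-\alpha)\theta_i^*)-\Lambda'(\theta)\}$. By convexity of $\Lambda$, $d_i(\theta)$ is therefore nondecreasing as $\theta$ moves away from $\theta_i^*$. So
$$\Delta(\delta)=E\{F(\delta)-F(0)\}=\frac1n\sum_id_i(\theta_i^*+z_i^T\delta)$$
is nondecreasing along rays from the origin. On the boundary of $\mathcal B$, Taylor's formula, (7) and $E\nabla F(0)=0$ give $\Delta(\delta)\ge\delta^T(\bar A-K\kappa\eta\Sigma)\delta/2$. Consequently,
$$\Delta(\delta)\ge\rho_1\eta^2/(4s)\qquad\text{for all }\delta\notin\mathcal B. \tag{14}$$

**Step 2: Discretization.** Each $\omega_i$ is log-concave with values in $[0,K]$, so its total variation is at most $2K$. Its expected variation on $(-\infty,\theta]$ is continuous in $\theta$. We can thus cut $\mathbf R$ into at most $n$ nonrandom intervals, closed on the left, on each of which $\omega_i$ has expected variation at most $2K/n$.

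Put two vectors $\delta\notin\mathcal B$ in the same class if, for every $i$, they place $\theta_i^*+z_i^T\delta$ in the same interval. A system of $m$ affine inequalities in $s$ variables has at most $\sum_{k\le s}\binom mk\le(m+1)^s$ truth patterns. This is the bound on the cells of a hyperplane arrangement (Matoušek 2002, Section 6.1), applied after a slight shift of the thresholds. Here $m\le n(n-1)$, so there are at most $n^{2s}$ classes.

Fix a class and a member $\delta^\circ$. Let $O_i$ be the oscillation of $\omega_i$ on the corresponding interval, so that $0\le O_i\le K$ and $EO_i\le2K/n$. Put
$$W_i=\omega_i(\theta_i^*+z_i^T\delta^\circ)-\omega_i(\theta_i^*)+O_i .$$
Every $\delta$ in the class satisfies $n\{F(0)-F(\delta)\}\le\sum_iW_i$. The $W_i$ are independent, $|W_i|\le2K$, and by (13)
$$\sum_iEW_i\le-n\Delta(\delta^\circ)+2K,\qquad\sum_iEW_i^2\le16K(1+\gamma)n\Delta(\delta^\circ)+4K^2 .$$
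Take $u=1/\{32K(1+\gamma)\}$ and use $e^x\le1+x+x^2$ for $|x|\le1$. With (14), this gives
$$\Pr\Big(\sum_iW_i\ge0\Big)\le Ee^{u\sum_iW_i}\le2e^{-un\Delta(\delta^\circ)/2}\le2e^{-cn/s}.$$
The union over all classes has probability at most
$$\min\{1,(2n^2e^{-cn/s^2})^s\}\le2s^4(n/s^2)^2e^{-cn/s^2}\le Ls^4e^{-cn/(2s^2)}.$$
Adding $\Pr(\mathcal D^c)$ completes the proof. □
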